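# PRODUCTS OF COMMUTING RESOLVENTS OF A FINITE FAMILY OF REAL-VALUED CONVEX FUNCTIONS IN EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal point algorithms for a finite family of minimization problems apply the resolvents of the given functions one after another. In this paper, the resulting product is identified in $\mathbb R^n$ when the order does not matter. Let $g_1,\dots,g_l:\mathbb R^n\to\mathbb R$ be convex, and suppose that the resolvents of $g_i$ and $g_j$, $i\ne j$, commute for all values of their parameters. We prove that the product of the resolvents with parameters $t_1,\dots,t_l$ is the proximal mapping of one convex function, which is affine in each $t_j$. No smoothness or growth condition is needed. If no two of the functions grow at least quadratically along a common ray, this function is $\sum_j t_jg_j$. The product remains a proximal mapping when some $g_j$ are indicator functions, and this last statement fails on a three-dimensional Hadamard manifold.

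*2020 Mathematics Subject Classification:* 47H09, 47H05, 26B25, 90C25.

*Keywords:* Convex minimization problem, proximal point algorithm, commuting resolvents, proximal mapping, Hadamard space.

## 1. Introduction

Let $(X,d)$ be a Hadamard space and $g:X\to(-\infty,+\infty]$ be proper, convex and lower semi-continuous. The minimizers of $g$ are the fixed points of each resolvent
$$J^g_\lambda(x)=\operatorname*{argmin}_{y\in X}\Big[g(y)+\frac1{2\lambda}d^2(y,x)\Big],\qquad \lambda>0 .$$
We call any mapping of this form a *proximal mapping*. Iteration of resolvents was studied in Hilbert spaces by Martinet [9] and Rockafellar [11], and in Hadamard spaces by Bačák [2].

In 2020, Tang, Zhu, Chang, Liu and Li [13] proposed an algorithm for finding a common minimizer of real-valued convex functions $g_1,\dots,g_l$ which is also fixed by finitely many demicontractive mappings. The functions enter their algorithm only through the product
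$$R^l_\lambda=J^{g_l}_\lambda\circ\cdots\circ J^{g_1}_\lambda. \tag{1.1}$$
When a common minimizer exists, they show that $Fix(R^l_\lambda)=\bigcap_j Fix(J^{g_j}_\lambda)$.

Their problem is unchanged if the $g_j$ are renumbered or multiplied by positive weights, but the mapping (1.1) generally changes. This suggests the following question.

**Question.** Suppose that, for every choice of weights, the product (1.1) is independent of the numbering. Is it then the resolvent of a single convex function, and of which one?

For quadratic forms, the answer comes from the fact that a product of commuting positive definite matrices is positive definite. In 1973, Zarantonello [15] proved that the product of two commuting projections onto closed convex cones of a Hilbert space is a projection. This is the closest published result known to us.

Without commutation, a product of proximal mappings is usually not proximal. Combettes [4] discusses this and treats some special classes, and [3] gives a related obstruction. Yu [14] showed that $J_1^fJ_1^g=J_1^{f+g}$ if $\partial g(x)\subset\partial g(J^f_1x)$ for all $x$, and a general decomposition of $J_1^{f+g}$ was studied in [1]. Results about the sum cannot settle the question, since the sum is the wrong function already for quadratic forms.

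The purpose of this paper is to answer the question for all real-valued convex functions on $\mathbb R^n$. We show that
$$R^l_\lambda=J^h_\lambda,\qquad h=\sum_jg_j+\lambda\sum_{i<j}g_{\{i,j\}}+\cdots+\lambda^{l-1}g_{\{1,\dots,l\}},$$
where the $g_S$ are convex functions independent of $\lambda$ (Theorem 3.1).

The main difficulty is nonsmoothness. A resolvent can collapse an open set onto a null set, so a calculation with Hessians at almost every point does not determine the product (Example 4.4). Section 4 also gives conditions under which $h=\sum_jg_j$, treats constraints, and presents a counterexample in negative curvature.

## 2. Preliminaries

**Definition 2.1.** Proper, convex and lower semi-continuous functions $g_1,\dots,g_l$ form a *commuting family* if
$$J^{g_i}_sJ^{g_j}_t=J^{g_j}_tJ^{g_i}_s\qquad\text{for all } i\neq j\text{ and } s,t>0 .$$

We work in $\mathbb R^n$ unless stated otherwise. We put $J_0^g=I$, write $\pi_F$ for the orthogonal projection onto a subspace $F$, and write $|N|$ for Lebesgue measure. Matrix inequalities are used only for symmetric matrices. A *fiber* of a mapping is the preimage of a point.

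**Lemma 2.2.** ([10]) *A mapping of $\mathbb R^n$ is proximal if and only if it is nonexpansive and is the gradient of a convex function. Moreover,*
$$J_1^g=\nabla\big(g+\tfrac12|\cdot|^2\big)^*,\qquad (J^g_t)^{-1}(y)=y+t\,\partial g(y).$$

Thus a proximal mapping $P$ is monotone, has convex fibers, and satisfies $0\le DP\le I$ a.e. If $g$ is real-valued, then $\partial g$ is bounded on bounded sets. In that case $J_t^g$ is onto and proper, and $J^g_t\to I$ locally uniformly as $t\to0$.

**Lemma 2.3.** (Alexandrov and Mignot; see [12, Chapters 12 and 13]) *Let $g:\mathbb R^n\to\mathbb R$ be convex. For all $y$ in a Borel set of full measure, $g$ is differentiable at $y$ and there is a matrix $H_g(y)\ge0$ such that*
$$\sup_{u\in\partial g(y+z)}|u-\nabla g(y)-H_g(y)z|=o(|z|).$$

We call these points *regular* for $g$, and set $H_g=0$ elsewhere. Over a regular point $y$, the fiber of $J_t^g$ consists of the point $e^g_t(y):=y+t\nabla g(y)$, and
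$$DJ^g_t(e^g_t(y))=(I+tH_g(y))^{-1}. \tag{2.1}$$
Since $J_t^g$ is nonexpansive,
$$|(e_t^g)^{-1}(N)|\le|N|\quad\text{for every Borel set }N. \tag{2.2}$$

**Lemma 2.4.** ([5], [6], [7]) *Let $Y:\mathbb R^n\to\mathbb R^m$ be Lipschitz, $1\le m\le n$.*

(i) *If $N\subset\mathbb R^m$ is null, then $\operatorname{rank}DY<m$ a.e. on $Y^{-1}(N)$.*

(ii) *Let $m=n-1$ and let $N\subset\mathbb R^n$ be null. For a.e. $y$, the set $Y^{-1}(y)$ has locally finite $\mathcal H^1$ measure, and $\mathcal H^1$-almost all of its points lie outside $N$ and satisfy $\operatorname{rank}DY=n-1$.*

(iii) *If $m=n$, the columns of the adjugate matrix $\operatorname{adj}DY$ are divergence free as distributions.*

(iv) *If uniformly Lipschitz mappings converge locally uniformly to $Y$, then all minors of their derivatives converge weak\* to those of $DY$.*

(v) *Any two points of a compact connected set of finite $\mathcal H^1$ measure are joined in that set by a simple rectifiable arc.*

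We shall often use the following observation. If $G$ is Lipschitz and both $Y$ and $G\circ Y$ are differentiable at $x$, then $\ker DY(x)\subset\ker D(G\circ Y)(x)$.

**Lemma 2.5.** *Let $P$ be proximal and $Y:\mathbb R^n\to\mathbb R^n$ be Lipschitz. Then $D(P\circ Y)=B\,DY$ a.e. for some matrix field $B$ with $0\le B\le I$. If $Y$ is also proximal, the eigenvalues of $D(P\circ Y)$ are real and nonnegative a.e.*

*Proof.* Let $P_\varepsilon$ be mollifications of $P$. Then $D(P_\varepsilon\circ Y)=(DP_\varepsilon\circ Y)DY$ and $0\le DP_\varepsilon\le I$. Take for $B$ a weak\* cluster point of $DP_\varepsilon\circ Y$ as $\varepsilon\to0$. The last assertion holds for every product of two positive semidefinite matrices. □

**Lemma 2.6.** *Let $g:\mathbb R^n\to\mathbb R$ be convex and $\phi:\mathbb R^n\to\mathbb R^m$ be Borel. Then $\phi\circ e^g_t\to\phi$ and $\phi\circ J^g_t\to\phi$ locally in measure as $t\to0$.*

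*Proof.* Both assertions are clear for continuous $\phi$. By Lusin's theorem, $\phi$ agrees with a continuous mapping outside a Borel set $N$ of arbitrarily small measure. The first assertion now follows from (2.2).

The matrices $I-DJ^g_t\ge0$ tend weak\* to zero. Taking traces shows that they tend to zero in $L^1_{loc}$. Since its fibers are convex, $J_t^g$ is injective on the set where its derivative is invertible. The area formula therefore gives
$$\big|\{\det DJ^g_t\ge\tfrac12\}\cap (J_t^g)^{-1}(N)\big|\le2|N|,$$
and the second assertion follows. □

The remaining three lemmas use commutation.

**Lemma 2.7.** *Let $f,g:\mathbb R^n\to\mathbb R$ be a commuting family and let $t_0>0$. For a.e. $y$, the matrices $H_f(y)$ and $H_g(y)$ commute, and $H_f(e^g_{t_0}(y))$ is a polynomial in $H_f(y)$.*

*Proof.* Let $s,t$ range over the positive rational multiples of $t_0$. By (2.2), for a.e. $y$ all the points $y$, $e^f_s(y)$, $e^g_t(y)$ are regular for both functions. Put
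$$A=H_f(y),\quad B=H_g(y),\quad A_t=H_f(e_t^g(y)),\quad B_s=H_g(e_s^f(y)).$$
Differentiate $J^g_tJ^f_s=J^f_sJ^g_t$ at the unique preimage of $y$, and invert. By (2.1),
$$(I+sA_t)(I+tB)=(I+tB_s)(I+sA),$$
that is,
$$\frac{A_t(I+tB)-A}{t}=\frac{B_s(I+sA)-B}{s}.$$
Both sides therefore equal a matrix $W$ independent of $s$ and $t$.

The matrix $(I+tB)A_t(I+tB)=(I+tB)(A+tW)$ is symmetric for all $t$. Hence $BA+W$ and $BW$ are symmetric. In the same way, $AB+W$ and $AW$ are symmetric. Thus the skew-symmetric matrix $AB-BA$ is symmetric, and so vanishes. It follows that $W$ is symmetric and commutes with $A$ and $B$.

In a common orthonormal eigenbasis of $A,B,W$, the matrix $A_t$ is diagonal, with entries
$$\alpha_i(t)=\frac{a_i+tw_i}{1+tb_i}.$$
Let $m(y)$ be the number of distinct rational functions among the $\alpha_i$, and let $\mu(y)$ be the number of distinct eigenvalues of $H_f(y)$. Then $\mu(e_t^g(y))=m(y)$ for all but finitely many $t$. Letting $t\to0$ and applying Lemma 2.6 to $\mu$, we obtain $m=\mu$ a.e. At such points, $a_i=a_j$ implies $\alpha_i\equiv\alpha_j$. Hence $A_{t_0}$ is a polynomial in $A$. □

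**Lemma 2.8.** *Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be a commuting family such that every product $J^{f_1}_{t_1}\cdots J^{f_m}_{t_m}$ is proximal, and let $T$ be one such product. Let $P$ be a proximal mapping commuting with all $J_t^{f_j}$, and put $Q=PT$. Then for a.e. $x$ and all $k\in\ker DT(x)$,*
$$DQ(x)^{\top}k=0\qquad\text{and}\qquad DQ(x)^{\top}DP(x)k=0. \tag{2.3}$$

*Proof.* Put $M=DT$, $K=\ker M$ and $\Pi=\pi_K$. These depend measurably on $x$, and $DQ\,\Pi=0$ a.e.

Let $\theta\in\{1,\frac12,\frac13,\dots\}$. Let $T^{(j)}$ be obtained from $T=T^{(0)}$ by multiplying $t_1,\dots,t_j$ by $\theta$, and set
$$Y^{(j)}=(1-\theta)J^{f_j}_{t_j}+\theta I,\qquad Y_\theta=Y^{(m)}\cdots Y^{(1)},\qquad T_\theta=T^{(m)} .$$
Each $Y^{(j)}$ is a nonexpansive bi-Lipschitz homeomorphism with symmetric derivative. Lemma 2.2 gives $J^{f_j}_{\theta t_j}Y^{(j)}=J^{f_j}_{t_j}$. By commutation,
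$$T^{(j)}Y^{(j)}=T^{(j-1)},\qquad T_\theta Y_\theta=T. \tag{2.4}$$
The fiber of $T_\theta$ over $y$ lies within $O(\theta)$ of $y$, locally uniformly in $y$. Thus $Y_\theta\to T$ locally uniformly as $\theta\to0$.

For a.e. $x$, differentiate the first identity in (2.4) at the successive points $x$, $Y^{(1)}x$, $Y^{(2)}Y^{(1)}x,\dots$. The derivatives of the $T^{(j)}$ which occur have the same range. They are symmetric, so all have kernel $K$. Consequently each derivative $DY^{(j)}$ preserves $K$, and by symmetry also $K^\perp$. Hence
$$DY_\theta K=K,\qquad DY_\theta K^\perp=K^\perp. \tag{2.5}$$

Let $M_\theta$ be the restriction of $DT_\theta\circ Y_\theta$ to $K^\perp$. Then $0<M_\theta\le I$, and
$$M(DY_\theta-M)=M(M_\theta^{-1}-I)M\ge0 .$$
The left side tends weak\* to zero, and hence tends to zero in $L^1_{loc}$. The matrix $M$ is injective on $K^\perp$. So, along a subsequence, (2.5) gives $DY_\theta(I-\Pi)\to M$ boundedly a.e.

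Put $L_\theta=DP\circ Y_\theta$. Along a further subsequence, $L_\theta$ converges weak\* to a field $L\ge0$. Since $PY_\theta\to Q$ locally uniformly, passing to the limit in
$$D(PY_\theta)(I-\Pi)=L_\theta DY_\theta(I-\Pi)$$
gives
$$DQ=LM. \tag{2.6}$$

On the other hand, commutation gives $Q=T_\theta\circ(PY_\theta)$. By Lemma 2.5, $DQ=B_\theta L_\theta DY_\theta$ with $B_\theta$ symmetric. From $DQ\,\Pi=0$ and (2.5) we get $B_\theta L_\theta\Pi=0$. Therefore
$$DQ^{\top}L_\theta\Pi=0 .$$
For $\theta=1$ this is the second equality in (2.3).

Letting $\theta\to0$ and using (2.6), we obtain $ML^2\Pi=0$. Thus $L^2$ leaves $K$ invariant. Since $L\ge0$, at each point $L$ is a polynomial in $L^2$, so $L$ also leaves $K$ invariant. Hence $DQ^{\top}\Pi=ML\Pi=0$. □

**Lemma 2.9.** *Let $f_1,\dots,f_m$ and $T$ be as in Lemma 2.8, and let $f:\mathbb R^n\to\mathbb R$ be such that $f_1,\dots,f_m,f$ is a commuting family. Then $\ker DT(x)$ is invariant under $H_f(x)$ for a.e. $x$.*

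*Proof.* Write $P_s=J^f_s$. Apply Lemma 2.6 to $H_f$, to the characteristic function of the regular set of $f$, and to $\operatorname{rank}DT$, taken to be $-1$ where $DT$ does not exist. We obtain a sequence $s\to0$ such that, for a.e. $x$, we have $H_f(P_sx)\to H_f(x)$, and eventually $P_sx$ is regular for $f$ with
$$\operatorname{rank}DT(P_sx)=\operatorname{rank}DT(x).$$

For such $s$, the matrix $DP_s(x)=(I+sH_f(P_sx))^{-1}$ is invertible, so $D(TP_s)(x)$ has the same rank as $DT(x)$. The first equality in (2.3) then gives
$$\ker D(TP_s)(x)^{\top}=\ker DT(x).$$
By the second equality, this subspace is invariant under $DP_s(x)$, and hence under $H_f(P_sx)$. Now let $s\to0$. □

## 3. Main results

In this section we use the following assumption and notation.

(1) $g_1,\dots,g_l:\mathbb R^n\to\mathbb R$ is a commuting family of convex functions.

(2) For $\mathbf t=(t_1,\dots,t_l)\in[0,\infty)^l$ and $S\subset\{1,\dots,l\}$,
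$$Q_{\mathbf t}=J^{g_1}_{t_1}\cdots J^{g_l}_{t_l},\qquad \mathbf t^S=\prod_{j\in S}t_j .$$

**Theorem 3.1.** *Under assumption (1), there are convex functions $g_S:\mathbb R^n\to\mathbb R$, indexed by the nonempty subsets of $\{1,\dots,l\}$, such that $g_{\{j\}}=g_j$ and, for every $\mathbf t$,*
$$Q_{\mathbf t}=J_1^{h_{\mathbf t}},\qquad h_{\mathbf t}=\sum_{S\ne\emptyset}\mathbf t^Sg_S . \tag{3.1}$$
*Up to additive constants, these functions are determined by*
$$\nabla g_{S\cup\{j\}}=H_{g_S}\nabla g_j\quad\text{a.e.},\qquad S\neq\emptyset,\ j\notin S. \tag{3.2}$$

*Proof.* In (I)–(V) we show, by induction on $l$, that $Q_{\mathbf t}=J^h_1$ for some real-valued convex function $h$. This is clear if $l=1$. It is also clear if $n=1$, since $Q_{\mathbf t}$ is then a nondecreasing nonexpansive surjection. So let $n,l\ge2$ and let all $t_j>0$. Put
$$T=J^{g_1}_{t_1}\cdots J^{g_{l-1}}_{t_{l-1}},\qquad P=J^{g_l}_{t_l},\qquad Q=TP=PT .$$
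These mappings are nonexpansive, proper and onto. By induction, $T$ is proximal and Lemma 2.9 applies to it.

**(I) We first prove that $0<DQ(x)\le I$ at almost every $x$ where $DQ(x)$ is invertible.**

Set $y_0=q$ and $y_j=e^{g_j}_{t_j}(y_{j-1})$. By (2.2), for a.e. $q$ these points are defined and avoid any prescribed null set. The fiber $Q^{-1}(q)$ is then the single point $E(q):=y_l$. By (2.1),
$$DQ(E(q))=\prod_{j=1}^l\big(I+t_jH_{g_j}(y_{j-1})\big)^{-1}.$$
Repeated use of Lemma 2.7 shows that $H_{g_j}(y_{j-1})$ is a polynomial in $H_{g_j}(q)$, and that the matrices $H_{g_j}(q)$ commute. So the factors commute, and their product is symmetric with eigenvalues in $(0,1]$. Lemma 2.4(i) gives the assertion.

**(II) Next we prove that, for a.e. $x$ and every $k\in\ker DQ(x)$,**
$$DP(x)k=0\ \text{ or }\ \det DP(x)\ne0\quad\Longrightarrow\quad DQ(x)^{\top}k=0. \tag{3.3}$$

If $DP(x)k=0$, apply Lemma 2.8 to the family consisting of $g_l$ alone, with the roles of $P$ and $T$ exchanged.

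If $DP(x)$ is invertible, Lemma 2.4(i) allows us to assume that $a=Px$ avoids any prescribed null set. Then
$$DQ(x)=DT(a)(I+t_lH_{g_l}(a))^{-1}.$$
The second factor preserves $\ker DT(a)$, by Lemma 2.9. Hence $\ker DQ(x)=\ker DT(a)=\ker DQ(x)^{\top}$.

**(III) Next we prove that $E=I+\nabla h$ a.e. for some convex function $h:\mathbb R^n\to\mathbb R$.**

We claim that
$$\operatorname{adj}DQ-(\det DQ)I\ \text{ is symmetric and positive semidefinite a.e.} \tag{3.4}$$
Where $DQ$ is invertible, this follows from (I). Where its rank is at most $n-2$, the matrix vanishes.

Suppose that the rank is $n-1$, and let $k$ be a unit vector spanning $\ker DQ$. Since $\ker DP\subset\ker DQ$, (3.3) gives $DQ^{\top}k=0$. Hence $\operatorname{adj}DQ=c\,kk^{\top}$. Here $c=\operatorname{tr}\operatorname{adj}DQ$ is the $(n-1)$-st elementary symmetric function of the eigenvalues of $DQ$. It is nonnegative by Lemma 2.5. This proves (3.4).

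We now use a calculation familiar from the theory of inverses of Sobolev homeomorphisms (see [8]). The mapping $E$ is locally bounded, and $\det DQ\ge0$ a.e. For $\varphi\in C_c^\infty(\mathbb R^n)$, test Lemma 2.4(iii) with the compactly supported Lipschitz function $x_i\varphi(Qx)$. Together with the area formula, this gives
$$-\int E_i\,\partial_j\varphi\,dq=-\int x_i(\partial_j\varphi)(Qx)\det DQ\,dx=\int\varphi(Qx)(\operatorname{adj}DQ)_{ij}\,dx .$$
Also $\int\varphi\,dq=\int\varphi(Qx)\det DQ\,dx$. By (3.4), the distributional derivative of $E-I$ is symmetric and positive semidefinite. Thus $E-I$ is a.e. the gradient of a real-valued convex function $h$.

**(IV) Next we bound the rank of $DQ$ on the set where $Q\ne J_1^h$.**

Put $C(q)=q+\partial h(q)$. Suppose, for a contradiction, that the open set
$$U=\{x:Qx\ne J_1^hx\}=\{x:x\notin C(Qx)\}$$
is nonempty. For $x\in U$, the separation theorem shows that
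$$Z(x)=\Big\{z:\langle x,z\rangle>\max_{p\in C(Qx)}\langle p,z\rangle\Big\}$$
is a nonempty open cone. Since $P$ is proper, the set $V=\{a:P^{-1}(a)\subset U\}$ is open.

Fix $x\in U$ and $z\in Z(x)$. We claim that
$$Px'+\varepsilon z'\in V \tag{3.5}$$
for all $x'$ and $z'$ in small balls about $x$ and $z$, and all sufficiently small $\varepsilon>0$. Indeed, let $Px''=Px'+\varepsilon z'$. Monotonicity of $P$ gives $\langle x'',z'\rangle\ge\langle x',z'\rangle$, while $|Qx''-Qx'|\le\varepsilon|z'|$. By upper semi-continuity of $C$, we get $x''\notin C(Qx'')$. This proves (3.5). In particular, $V\ne\emptyset$.

Let $r$ be the essential supremum of $\operatorname{rank}DT$ on $V$. By (III), $Q^{-1}(q)=C(q)$ for a.e. $q$. So $T(V)$ is null, and Lemma 2.4(i) gives $r<n$.

By Fubini's theorem, for each small $\varepsilon$ we can choose $z'$ in (3.5) so that, for a.e. $x'$ in the ball, $DT(Px'+\varepsilon z')$ exists and has rank at most $r$. The derivatives of the mappings $x'\mapsto T(Px'+\varepsilon z')$ then have vanishing minors of order $r+1$ on that ball. These mappings converge uniformly to $Q$ as $\varepsilon\to0$. By Lemma 2.4(iv),
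$$\operatorname{rank}DQ\le r\quad\text{a.e. on }U. \tag{3.6}$$

**(V) Next we prove that $U$ is empty, by following an arc in a fiber of $Q$ until it leaves $U$.**

Consider triples $\omega=(F,G,\nu)$, where $\nu$ is a unit vector and $\mathbb R^n=F\oplus G\oplus\mathbb R\nu$ is an orthogonal decomposition with $\dim F=r$. Restrict $\omega$ to a countable dense set of such triples. Define Lipschitz mappings into the hyperplane $\nu^\perp$ by
$$\Psi_\omega(a)=\pi_FTa+\pi_Ga,\qquad \Phi_\omega=\Psi_\omega\circ P=\pi_FQ+\pi_GP .$$
Let $N$ be a null set outside which $P$ and $Q$ are differentiable and (3.3) and (3.6) hold. Call a value of $\Phi_\omega$ *good* if it has the properties in Lemma 2.4(ii) for this $N$.

By Lemma 2.4(i), we can choose $a_0\in V$ with the following properties:

- $a_0$ is regular for $g_l$;
- $DT(a_0)$ exists, is symmetric, and has rank $r$;
- for every $\omega$ with $\operatorname{rank}D\Psi_\omega(a_0)=n-1$, the point $\Psi_\omega(a_0)$ is a good value of $\Phi_\omega$.

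Write $P^{-1}(a_0)=\{x_0\}$, $q_0=Ta_0$ and $K=\ker DT(a_0)$. Then $x_0\in U$ and $K\ne\{0\}$. Since $T^{-1}(q_0)$ is convex,
$$T^{-1}(q_0)\subset a_0+K. \tag{3.7}$$

From now on consider only triples with $F\cap K=\{0\}$. For each of them there is a unique $k_\omega\in K$ with $\pi_{F^\perp}k_\omega=\nu$. Moreover, $\pi_F$ is injective on $K^\perp$, so $\ker D\Psi_\omega(a_0)=\mathbb Rk_\omega$. Hence $\Psi_\omega(a_0)$ is good. Every unit vector $k\in K$ is a limit of vectors $k_\omega$, as we see by letting $(F,\nu)\to(K^\perp,k)$.

Fix $\rho>\operatorname{diam}T^{-1}(q_0)$, and let
$$\Lambda=\{a:\Psi_\omega(a)=\Psi_\omega(a_0),\ 0\le\langle a-a_0,\nu\rangle\le\rho\}.$$
By induction and Lemma 2.2, $T=\nabla\psi$, where $\psi$ is the conjugate of a real-valued convex function. Thus $\psi-\langle q_0,\cdot\rangle$ is convex and coercive. The slice of $\Lambda$ on which $\langle a-a_0,\nu\rangle=\sigma$ is precisely the set of minimizers of this function over $a_0+\sigma\nu+F$. The slices with $0\le\sigma\le\rho$ are therefore nonempty, convex and uniformly bounded.

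It follows that $\Lambda$ is compact and connected. The same is true of $P^{-1}(\Lambda)$, because $P$ is proper and onto with convex fibers.

By Lemma 2.4(v), there is a simple arc $\gamma$ in $P^{-1}(\Lambda)$, parametrized by length, from $x_0$ to a point $x_1$ with $\langle Px_1-a_0,\nu\rangle=\rho$. Our choice of $\rho$ gives $Qx_1\ne q_0$. Since the value is good,
$$\gamma(\tau)\notin N,\qquad \ker D\Phi_\omega(\gamma(\tau))=\mathbb R\gamma'(\tau)\qquad\text{for a.e. }\tau. \tag{3.8}$$

Let $\tau^*=\sup\{\tau:\gamma([0,\tau])\subset U\}$. For a.e. $\tau<\tau^*$, (3.8) forces $\pi_FDQ$ to have rank $r$ at $\gamma(\tau)$. By (3.6), $DQ$ has rank $r$ there and has the same kernel as $\pi_FDQ$. Thus
$$DQ(\gamma(\tau))\gamma'(\tau)=0, \tag{3.9}$$
and $Q\circ\gamma=q_0$ on $[0,\tau^*]$.

In particular, $x_\omega:=\gamma(\tau^*)$ is not the endpoint $x_1$. It therefore lies outside $U$, which means that $x_\omega\in C(q_0)$. As $x_\omega\ne x_0$, we have $Px_\omega\neq a_0$. From (3.7) and $Px_\omega\in\Lambda$ we conclude that
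$$Px_\omega=a_0+c_\omega k_\omega\quad\text{with }c_\omega>0. \tag{3.10}$$
This holds for all our triples, so $T^{-1}(q_0)-a_0$ spans $K$.

Let $x\in Q^{-1}(q_0)$ be a point of differentiability of $Q$, and let $a\in T^{-1}(q_0)$. By monotonicity of $T$,
$$\langle Q(x+\varepsilon v)-q_0,\ P(x+\varepsilon v)-a\rangle\ge0 .$$
Divide by $\varepsilon>0$, let $\varepsilon\to0$, and do the same with $-v$. This gives $DQ(x)v\perp Px-a$ for all $v$ and all such $a$. Hence the range of $DQ(x)$ is contained in $K^\perp$. At $x=\gamma(\tau)$, for a.e. $\tau<\tau^*$, the range has dimension $r$ and so equals $K^\perp$.

At these points, (3.8) gives $\ker DP\subset\mathbb R\gamma'(\tau)$. So either $DP\,\gamma'(\tau)=0$ or $DP$ is invertible. By (3.3) and (3.9), $\gamma'(\tau)\in K$. Integrating, and then using (3.10) and the monotonicity of $P$, we obtain
$$x_\omega-x_0\in K,\qquad \langle x_\omega-x_0,k_\omega\rangle\ge0 .$$

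The set $\pi_KZ(x_0)$ is a nonempty open cone in $K$. We can therefore choose $\omega$ and $z\in Z(x_0)$ with $\pi_Kz=k_\omega$. Then
$$\langle x_\omega,z\rangle\ge\langle x_0,z\rangle>\max_{p\in C(q_0)}\langle p,z\rangle ,$$
contrary to $x_\omega\in C(q_0)$. Thus $Q=J_1^h$, and the induction is complete.

**(VI) Finally we determine the dependence on $\mathbf t$.**

Write $Q_{\mathbf t}=J_1^{h_{\mathbf t}}$ with $h_{\mathbf t}(0)=0$, and let $E_{\mathbf t}=I+\nabla h_{\mathbf t}$. Let $\mathbf t'$ be obtained from $\mathbf t$ by replacing $t_j$ with $0$. By commutation,
$$E_{\mathbf t}=e^{g_j}_{t_j}\circ E_{\mathbf t'}=E_{\mathbf t'}\circ e^{g_j}_{t_j}\quad\text{a.e.} \tag{3.11}$$
The first equality shows that $h_{\mathbf t}$ is affine in each $t_j$. Hence $h_{\mathbf t}=\sum_S\mathbf t^Sg_S$, where $g_\emptyset=0$ and $g_{\{j\}}=g_j-g_j(0)$. Restoring these constants does not change the resolvent.

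Set $t_j=t$ for $j\in S$ and $t_j=0$ otherwise. Then $h_{\mathbf t}/t^{|S|}\to g_S$ pointwise as $t\to\infty$, so $g_S$ is convex.

Comparing coefficients in the last expression of (3.11), for rational parameters, gives
$$\nabla g_S(y+t\nabla g_j(y))=\nabla g_S(y)+t\nabla g_{S\cup\{j\}}(y) \tag{3.12}$$
for a.e. $y$, all rational $t>0$, and $j\notin S\ne\emptyset$. Letting $t\to0$ at regular points yields (3.2). □

**Remark 3.2.** Under assumption (1), $R^l_\lambda=J^h_\lambda$ with $h=\sum_S\lambda^{|S|-1}g_S$. Thus the algorithm of [13] on $\mathbb R^n$ generates exactly the same sequence as its version for the single function $h$. Also $Fix(R_\lambda^l)=\operatorname{argmin}h$, whether or not the $g_j$ have a common minimizer.

**Remark 3.3.** If $g_j(x)=\frac12\langle A_jx,x\rangle$ with commuting matrices $A_j\ge0$, then $g_S$ is the quadratic form associated in the same way with $\prod_{j\in S}A_j$.

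For a nonsmooth example, let $A$ be a nonempty closed convex set, let $b,c_j>0$, and put $g_j=\frac{c_j}2(d(\cdot,A)+b)^2$. The resolvent $J_t^{g_j}$ moves $x$ towards its projection on $A$. It replaces $\delta=d(x,A)+b$ by $\max\{b,\delta/(1+tc_j)\}$. So the family commutes, and $g_S$ has the same form as $g_j$, with coefficient $\prod_{j\in S}c_j$.

## 4. Some further theorems and examples

We begin with two conditions under which the product is the resolvent of the sum.

**Theorem 4.1.** *Under the assumption of Theorem 3.1, suppose that for every $w\ne0$ at most one index $j$ satisfies*
$$\liminf_{\rho\to+\infty}\frac{g_j(\rho w)}{\rho^2}>0. \tag{4.1}$$
*Then $Q_{\mathbf t}=J_1^{t_1g_1+\cdots+t_lg_l}$ for every $\mathbf t$.*

*Proof.* Suppose that $g_{\{i,j\}}$ is not constant for some $i\neq j$. Choose $y$ at which (3.12) holds and $w=\nabla g_{\{i,j\}}(y)\ne0$. Put $u=\nabla g_i(y)$ and $v=\nabla g_j(y)$. The graph of $\partial g_i$ is closed, so $u+tw\in\partial g_i(y+tv)$ for all $t\ge0$. Therefore
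$$g_i(\rho w)\ge g_i(y)+t\langle u,v\rangle+\langle u+tw,\rho w-y-tv\rangle .$$
With $t=\varepsilon\rho$, the right side is $\rho^2(\varepsilon|w|^2-\varepsilon^2\langle w,v\rangle)+O(\rho)$. Taking $\varepsilon>0$ small, we see that $g_i$ satisfies (4.1). By symmetry so does $g_j$, which is a contradiction.

Thus every $g_{\{i,j\}}$ with $i\neq j$ is constant. By (3.2), so is every $g_S$ with $|S|\ge2$. □

For Lipschitz functions there is a short argument valid in any dimension. It shows that commutation forces the sufficient condition of Yu [14].

**Theorem 4.2.** *Let $g_1,\dots,g_l$ be a commuting family on a real Hilbert space, with $g_2,\dots,g_l$ real-valued and Lipschitz. Then $J^{g_1}_{t_1}\cdots J^{g_l}_{t_l}=J_1^{t_1g_1+\cdots+t_lg_l}$ for all $t_j>0$.*

*Proof.* Put $g=\sum_{j<l}t_jg_j$ and $f=t_lg_l$. By induction, every $J^g_\mu$ commutes with $J_1^f$. Given $x$, let $b=J_1^gx$, $q=J^f_1b$ and $v=x-b$. Then $J_\mu^g(b+\mu v)=b$, so $J^g_\mu J_1^f(b+\mu v)=q$. Hence
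$$\frac{J_1^f(b+\mu v)-q}{\mu}\in\partial g(q).$$
Since $I-J_1^f$ is bounded, the left side tends to $v$ as $\mu\to\infty$. Thus $x-q=v+(b-q)\in\partial g(q)+\partial f(q)$, and $q=J_1^{g+f}x$. □

Constraints can also be added in Theorem 3.1. Every resolvent of the indicator function of a nonempty closed convex set $A$ is the metric projection $P_A$.

**Theorem 4.3.** *Let $g_1,\dots,g_l$ be a commuting family on $\mathbb R^n$, each member of which is either real-valued or an indicator function. Then every product $J^{g_1}_{t_1}\cdots J^{g_l}_{t_l}$ is proximal.*

*Proof.* By Theorem 3.1 and induction, it suffices to show that $Q=PP_A$ is proximal when $P=\nabla\psi$ is proximal and commutes with $P_A$.

The proof of Lemma 2.8 applies unchanged with $T=T_\theta=P_A$ and $Y_\theta=(1-\theta)P_A+\theta I$. Since $x-P_Ax\in\ker DP_A(x)$, it gives $DQ(x)^{\top}(x-P_Ax)=0$ a.e. Hence the locally Lipschitz function
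$$x\mapsto\psi(P_Ax)+\langle x-P_Ax,Qx\rangle$$
has gradient $Q$. Thus $DQ$ is symmetric a.e., and $DQ\ge0$ by Lemma 2.5. Now apply Lemma 2.2. □

**Example 4.4.** Commutation for equal parameters alone is not enough. On $\mathbb R^2$, take $g_1=g_2=g$, where $g(y)=\frac12(|y_1|+|y_2|)^2$, and put $J=J_1^g$. Then
$$J^2(5,\pm4)=J(2,\pm1)=(1,0),\qquad J^2(5,0)=(\tfrac54,0).$$
So $J^2$ has a nonconvex fiber and is not proximal. Nevertheless, off the coordinate axes its inverse is $I+4\nabla g$. Thus the conclusion of step (III) does not by itself imply Theorem 3.1.

**Example 4.5.** Theorem 4.3 fails on a three-dimensional Hadamard manifold with sectional curvature arbitrarily close to $-1$.

Parametrize the hyperboloid model of $\mathbb H^3$ by
$$(\rho\cosh\sigma,\ \rho\sinh\sigma,\ \sinh\alpha,\ \sinh\beta),\qquad \rho=(1+\sinh^2\alpha+\sinh^2\beta)^{1/2} .$$
In the coordinates $(\alpha,\beta,\sigma)$, the dual metric is
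$$p_\alpha^2+p_\beta^2+2c\,p_\alpha p_\beta+\rho^{-2}p_\sigma^2,\qquad c=\tanh\alpha\tanh\beta .$$
Replace $c$ by $c+\varepsilon\chi$, where $\chi\not\equiv0$ is smooth with compact support in $\{\alpha>0,\beta>0\}$. For small $\varepsilon>0$ this gives a Hadamard manifold with curvature close to $-1$. The metric is unchanged near $A=\{\alpha=0\}$ and $B=\{\beta=0\}$. These sets remain complete and totally geodesic, and hence convex.

The gradients of $\alpha$ and $\beta$ have unit length, so $P_A$ and $P_B$ are obtained by following their integral curves. Both gradients are tangent to the level sets of $\sigma$. Moreover, $\nabla\beta$ is tangent to $A$, and $\nabla\alpha$ is tangent to $B$. Therefore
$$P_AP_B=P_BP_A=Q,\qquad Q(\alpha,\beta,\sigma)=(0,0,\sigma).$$

Suppose that $Q=J^h_\lambda$. The range of $Q$ is $A\cap B=Fix(Q)=\operatorname{argmin}h$, so $Q$ is the metric projection onto the line $A\cap B$. Then $\sigma$ is constant on every geodesic leaving this line orthogonally. Hamilton's equations
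$$\dot\sigma=\rho^{-2}p_\sigma,\qquad \dot p_\sigma=-\varepsilon(\partial_\sigma\chi)\,p_\alpha p_\beta$$
force $(\partial_\sigma\chi)p_\alpha p_\beta=0$ along all these geodesics.

For $\varepsilon=0$, one such geodesic passes through a point where $\partial_\sigma\chi\ne0$. Its momentum there is a positive multiple of $d\rho$, so $p_\alpha p_\beta>0$. By continuous dependence on $\varepsilon$, the quantity $(\partial_\sigma\chi)p_\alpha p_\beta$ remains nonzero somewhere on the corresponding geodesic for small $\varepsilon>0$. This contradiction shows that $Q$ is not proximal.

**Remark 4.6.** We have not settled the question for arbitrary extended-valued functions on $\mathbb R^n$, for real-valued functions of unrestricted growth in infinite dimensions, or for real-valued functions on curved Hadamard spaces.

## References

[1] S. Adly, L. Bourdin and F. Caubet, *On a decomposition formula for the proximal operator of the sum of two convex functions*, J. Convex Anal., **26** (2019); arXiv:1707.08509.

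[2] M. Bačák, *The proximal point algorithm in metric spaces*, Israel J. Math., **194** (2013), 689–701.

[3] J.-B. Baillon, P.L. Combettes and R. Cominetti, *There is no variational characterization of the cycles in the method of periodic projections*, J. Funct. Anal., **262** (2012), 400–408.

[4] P.L. Combettes, *Monotone operator theory in convex optimization*, Math. Program., **170** (2018), 177–206.

[5] B. Dacorogna, *Direct methods in the calculus of variations*, 2nd ed., Springer, New York, 2008.

[6] L.C. Evans and R.F. Gariepy, *Measure theory and fine properties of functions*, CRC Press, Boca Raton, 1992.

[7] K.J. Falconer, *The geometry of fractal sets*, Cambridge University Press, Cambridge, 1985.

[8] S. Hencl and P. Koskela, *Lectures on mappings of finite distortion*, Lecture Notes in Math. 2096, Springer, Cham, 2014.

[9] B. Martinet, *Régularisation d'inéquations variationnelles par approximations successives*, Rev. Française Informat. Recherche Opérationnelle, **4** (1970), 154–158.

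[10] J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France, **93** (1965), 273–299.

[11] R.T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., **14** (1976), 877–898.

[12] R.T. Rockafellar and R.J.-B. Wets, *Variational analysis*, Springer, Berlin, 1998.

[13] J. Tang, J. Zhu, S.S. Chang, M. Liu and X. Li, *A new modified proximal point algorithm for a finite family of minimization problem and fixed point for a finite family of demicontractive mappings in Hadamard spaces*, Nonlinear Funct. Anal. Appl., **25**(3) (2020), 563–577.

[14] Y. Yu, *On decomposing the proximal map*, Adv. Neural Inf. Process. Syst., **26** (2013), 91–99.

[15] E.H. Zarantonello, *The product of commuting conical projections is a projection*, Proc. Amer. Math. Soc., **38** (1973), 591–594.
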